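# The price of minimum height in Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case fill that is forced by requiring an elimination ordering to be shallow. There are graphs of maximum degree $k$ in which every ordering of height at most $1+\varepsilon$ times the minimum ($0\le\varepsilon\le1$) yields a filled graph with $\Omega(\sqrt{\min(k,1/\varepsilon)})$ times the optimal number of edges. For the number of multiplications the exponent is $2/3$. We prove matching existential upper bounds, including at exactly minimum height. In particular, Gilbert's conjecture on height and fill, which fails in general, holds for bounded-degree graphs and for planar graphs. We also show that the $O(\sqrt k\log^2 n)$ bound of Klein, Agrawal, Ravi and Rao is tight for nested dissection with minimum $\frac12$-balanced separators, for all $k$ above an absolute constant.

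## 1 Introduction

### Height against fill

An elimination ordering for a sparse symmetric positive-definite system determines a chordal *filled graph* and an *elimination tree*. The edges of the first measure storage, and the height of the second measures parallel time. Klein, Agrawal, Ravi and Rao [7] recorded a conjecture of Gilbert that the two goals are compatible: some ordering of minimum height should have only a constant factor more edges than the best ordering.

As a step towards it, they showed that in a graph with $n$ vertices and maximum degree $k$, nested dissection can come within $O(\log n)$ of the minimum height and within $O(\sqrt k\log^2 n)$ of the minimum number of edges [7, Theorem 1.6]; see also [1]. We ask how far this theorem can be improved, both by its own method and by any method.

Input graphs are connected and have at least two vertices. Given an ordering, let $d_v$ be the number of later neighbors of $v$ in the filled graph, and put
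$$\mathrm{cost}_p=\sum_v d_v^{\,p},\qquad p\in\{1,2\}.$$
Thus $\mathrm{cost}_1$ is the number of edges, original ones included. The number of multiplications, $\sum_v\binom{d_v+1}{2}$, is within a factor two of $\mathrm{cost}_2$. Let $\mathrm{OPT}_p$ be the minimum of $\mathrm{cost}_p$ and let $h$ be the minimum height, each taken over all orderings. All implied constants are absolute.

### Our lower bounds

The first bound applies to every ordering of nearly minimum height.

**Theorem 1.1** *Let $p\in\{1,2\}$, $k\ge2$ and $0\le\varepsilon\le1$, and put $\kappa=\min(k,1/\varepsilon)$. There are graphs of maximum degree at most $k$, with $h$ arbitrarily large, in which every ordering of height at most $(1+\varepsilon)h$ has*
$$\mathrm{cost}_p=\Omega\big(\kappa^{p/(p+1)}\big)\cdot\mathrm{OPT}_p .$$

Since $h$ grows while $k$ and $\varepsilon$ stay fixed, the obstruction survives any fixed number of extra rounds.

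The second bound concerns *exact nested dissection*. In a connected piece $P$, this procedure chooses a smallest set $X$ such that each component of $P-X$ has at most $|P|/2$ vertices. It numbers $X$ last and recurses on the components.

**Theorem 1.2** *Let $p\in\{1,2\}$ and let $k$ exceed a suitable absolute constant. There are arbitrarily large graphs of maximum degree at most $k$ on which every run of exact nested dissection has height $\Omega(h\log n)$ and*
$$\mathrm{cost}_p=\Omega\big(k^{p/(p+1)}\log^{p+1}n\big)\cdot\mathrm{OPT}_p .$$

For $p=1$, a single graph therefore attains every factor in the theorem of [7].

### Matching upper bounds

A different ordering removes all the logarithms, including the one in the height.

**Theorem 1.3** *Every graph of maximum degree $k$ has an ordering of height exactly $h$ with $\mathrm{cost}_p=O(k^{p/(p+1)})\cdot\mathrm{OPT}_p$ for both $p=1$ and $p=2$. For a graph of any degree that contains no subdivision of $K_t$, the same holds with $t^2$ in place of $k$.*

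So Gilbert's conjecture is true for bounded-degree graphs, for planar graphs, and for every class that excludes a fixed topological minor. In general graphs, a slack of $\varepsilon$ in the height does the work of a degree bound of $1/\varepsilon$.

**Theorem 1.4** *For $p\in\{1,2\}$ and $0<\varepsilon\le1$, every graph has an ordering of height at most $(1+\varepsilon)h$ with $\mathrm{cost}_p=O(\varepsilon^{-p/(p+1)})\cdot\mathrm{OPT}_p$.*

Together these show that Theorem 1.1 is tight for all $k$ and $\varepsilon$. Define the *price of minimum height* of a graph as the least value of $\mathrm{cost}_1/\mathrm{OPT}_1$ among orderings of height $h$.

**Corollary 1.1** *The worst-case price of minimum height is*

- *$\Theta(\sqrt k)$ for graphs of maximum degree at most $k$;*
- *$\Theta(t)$ for graphs with no subdivision of $K_t$, where $t\ge3$;*
- *$\Theta(m^{1/4})$ for graphs with at most $m$ edges;*
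- *$\Theta(n^{1/3})$ for graphs with at most $n$ vertices.*

Like Gilbert's conjecture, the upper bounds assert existence. They are not polynomial-time algorithms.

### Earlier work

Aspvall [2] disproved the conjecture for general graphs, so the existence of an unbounded gap at $\varepsilon=0$ is his result. We have not compared the growth rate of his example with ours, and claim no priority for the lower bound in terms of $n$ alone. What we add is the dependence on degree and slack, and the proof that no example can be worse.

Manne [10] showed that trees have minimum-height orderings with linear fill. Bornstein, Maggs, Miller and Ravi [3] obtained linear fill and work for chordal graphs, at $O(\log^3 n)$ times the minimum height. Gilbert [5] showed that some nested dissection ordering has $O(k\log n)$ times the optimal number of edges. His separators need not be minimum, so this is consistent with Theorem 1.2.

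For interval supergraphs, Dereniowski and Stański [4] proved a trade-off of $1+\varepsilon$ in clique size against $O(1/\varepsilon)$ in edges. Our Section 5 shares their idea of switching between two optimal solutions at a threshold. Our Section 4 takes from [5, 7] the idea of bounding the optimum through clique separators of the optimal filled graph.

## 2 A lower bound for all shallow orderings

### 2.1 Preliminaries

For a vertex set $C$, let $N(C)$ be the set of its neighbors outside $C$. An *elimination tree* of a connected graph $G$ consists of a root $v$ together with an elimination tree of each component of $G-v$. Its height is the largest number of vertices on a root-to-leaf path. We write $C_v$ for the vertex set of the subtree at $v$.

An ordering defines such a tree by always taking the last vertex as root, and every elimination tree arises in this way. The height of the ordering is the height of its tree. We use the following standard facts [8, 12].

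**Fact 2.1** *The set $C_v$ is the component containing $v$ in the subgraph induced by $v$ and the earlier vertices. The later neighbors of $v$ in the filled graph are exactly $N(C_v)$. They are ancestors of $v$, and they form a clique of the filled graph.*

**Fact 2.2** *Every edge joins a vertex to one of its ancestors. Hence a clique lies on one root-to-leaf path, and a connected set contains a vertex that is an ancestor of all its other vertices.*

Both constructions use the following expander, which comes from the usual random argument.

**Lemma 2.1** *Let $q\ge4$ be an integer and $s$ a positive multiple of $100$. There is a graph $Q=Q(q,s)$ with $qs$ vertices, maximum degree $O(q\log q)$ and a Hamiltonian path, with these properties.*

*(a) Any two disjoint sets of at least $s/100$ vertices each are joined by an edge.*

*(b) Disjoint, pairwise nonadjacent sets of fewer than $s/100$ vertices each have fewer than $3s/100$ vertices in total.*

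*(c) If $|X|\le s$, then $Q-X$ has a component, called the giant, that omits at most $2|X|$ vertices of $Q$.*

**Proof:** Put $a=s/100$ and $D=\lceil300q\ln(100eq)\rceil$. Start with a path on $qs$ vertices. For each of $D$ independent random permutations $\pi$, join every $v$ to $\pi(v)$, ignoring loops and repeated edges. Property (a) fails with probability at most
$$\binom{qs}{a}^2\Big(1-\frac1{100q}\Big)^{aD}\le\big[(100eq)^2e^{-D/(100q)}\big]^a<\frac12 .$$
The probability that some nonempty set $A$ with $|A|\le qs/4$ has $|N(A)|\le|A|$ is at most
$$\sum_{1\le x\le qs/4}\binom{qs}{x}^2\Big(\frac{2x}{qs}\Big)^{Dx}\le\sum_{x\ge1}(4e^2\,2^{2-D})^x<\frac12 .$$
Fix an outcome in which neither event occurs.

Sets violating (b) could be collected into two groups of at least $a$ vertices each, contrary to (a). For (c), property (b) gives a component of $Q-X$ with at least $a$ vertices. By (a), the union $A$ of the other components has fewer than $a$ vertices. Since $N(A)\subseteq X$, we get $|A|\le|X|$. □

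We cut the Hamiltonian path into $s$ consecutive *parts* of $q$ vertices each.

### 2.2 The construction

Fix integers $g\ge q\ge4$ and a positive multiple $s$ of $100$, and put $r=200g$. The graph $G(g,q,s)$ consists of:

- disjoint sets $U_1,\dots,U_s$ of $g$ vertices each, with union $U$;
- copies $Q_1,\dots,Q_r$ of $Q(q,s)$, where $Q_i$ has parts $Q_{i,1},\dots,Q_{i,s}$;
- for each $i\le r$ and $c\le s$, a *connector* $z_{i,c}$ adjacent to all of $U_c\cup Q_{i,c}$.

There are no other edges. We call the index $c$ a *column*, and we put $Z_i=\{z_{i,1},\dots,z_{i,s}\}$. The graph is connected and has maximum degree $O(g+q\log q)$.

Eliminating the connectors first, then the expanders, and then $U$ shows that
$$h\le(g+q)s+1. \tag{1}$$
Eliminating the expanders first, then the connectors, and then $U$ shows that
$$\mathrm{OPT}_p\le rqs(2qs)^p+rs(2gs)^p+(gs)^{p+1}=O\big(gs^{p+1}(q^{p+1}+g^p)\big). \tag{2}$$
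The first ordering is expensive because it joins the expanders to $U$. We show that every shallow ordering does the same.

**Lemma 2.2** *In every elimination tree of $G(g,q,s)$ of height at most $\Lambda=(g+q)s+s/50$, at least $rqs/8$ vertices have $d_v\ge gs/4$.*

**Proof:** *A path for each expander.* Let $S_i$ be a root-to-leaf path that always enters a child whose subtree has the most vertices of $Q_i$. A subtree hanging off $S_i$ has fewer than $s/100$ vertices of $Q_i$. Otherwise it and its sibling on $S_i$ would violate Lemma 2.1(a). These subtrees are pairwise nonadjacent, so
$$|Q_i\setminus S_i|<3s/100. \tag{3}$$

*What two paths share.* For $i\ne j$, put $y_{ij}=|S_i\cap(Q_j\cup Z_j)|$. We claim that
$$U_c\subseteq S_i\cap S_j\quad\text{for all but at most } y_{ij}+y_{ji}\text{ columns } c. \tag{4}$$
We may assume $y_{ij}+y_{ji}<s$. Put $X=S_i\cap S_j$, and let $\Gamma_i$ and $\Gamma_j$ be the giants of $Q_i-X$ and $Q_j-X$. Each has at least $2s$ vertices. By (3), $\Gamma_i$ meets $S_i\setminus X$ and $\Gamma_j$ meets $S_j\setminus X$. Hence the two paths diverge, and the giants lie in different components of $G-X$.

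Call $c$ *spoiled for $i$* if $z_{i,c}\in X$ or $Q_{i,c}$ misses $\Gamma_i$. The number of such columns is at most
$$|X\cap Z_i|+2|X\cap Q_i|/q\le y_{ji}.$$
Likewise, at most $y_{ij}$ columns are spoiled for $j$. If $c$ is spoiled for neither, then any $u\in U_c\setminus X$ would connect the giants through $z_{i,c},u,z_{j,c}$. This proves (4).

*Averaging.* Let $\mu_i$ be the number of columns with $U_c\not\subseteq S_i$, and let $Y=\sum_{i\ne j}y_{ij}$. Summing (4) over ordered pairs gives $(r-1)\sum_i\mu_i\le2Y$, and so $g\sum_i\mu_i\le Y$. By (3),
$$r\Lambda\ge\sum_i|S_i|\ge\sum_i\Big(gs-g\mu_i+qs-\frac{3s}{100}+|S_i\cap Z_i|\Big)+Y .$$
It follows that $\sum_i|S_i\cap Z_i|\le rs/20$. Also $Y\le r\Lambda\le3rgs$, so
$$\sum_i\min_{j\ne i}(y_{ij}+y_{ji})\le\frac{2Y}{r-1}\le\frac{rs}{20}.$$
By Markov's inequality, at least $r/2$ indices $i$ satisfy both $|S_i\cap Z_i|\le s/5$ and $y_{ij}+y_{ji}\le s/5$ for some $j\ne i$.

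*Locating the fill.* Fix such $i$ and $j$. Put $X=S_i\cap S_j$ and $P=(Q_i\cap S_i)\setminus X$. The set $P$ omits at most $s/5+3s/100<s/4$ vertices of $Q_i$. Let $W$ consist of the $qs/4$ vertices of $P$ nearest the root.

Discard a column $c$ if $U_c\not\subseteq X$, or $z_{i,c}\in S_i$, or $Q_{i,c}$ misses $P\setminus W$. The number discarded is at most
$$\frac s5+\frac s5+\frac{qs/4+s/4}{q}<\frac{3s}4 .$$
For a remaining column $c$, the connector $z_{i,c}$ lies off $S_i$ and has a neighbor in $P\setminus W$. It is therefore a descendant of that neighbor, and hence of every $v\in W$. The vertices of $U_c\subseteq X$ are proper ancestors of $v$, so $U_c\subseteq N(C_v)$.

Thus $d_v\ge gs/4$ for all $v\in W$. Summing $|W|$ over the indices $i$ proves the lemma. □

### 2.3 The proof of Theorem 1.1

For $g\ge16$, take $q=\lfloor g^{p/(p+1)}\rfloor$. The maximum degree is then at most $c_0g$ for an absolute constant $c_0\ge300$. Choose $g=\lfloor\kappa/c_0\rfloor$. If this is less than $16$, then $\kappa=O(1)$ and long paths satisfy the theorem trivially.

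Otherwise the degree is at most $k$, and $\varepsilon\le1/(300g)$. By (1),
$$(1+\varepsilon)h\le(g+q)s+1+3\varepsilon gs\le\Lambda .$$
Lemma 2.2 gives $\mathrm{cost}_p=\Omega(q(gs)^{p+1})$, whereas (2) gives $\mathrm{OPT}_p=O((gs)^{p+1})$. The ratio is $\Omega(q)$. Finally, (3) holds for every elimination tree, so $h$ tends to infinity with $s$. □

## 3 A lower bound for nested dissection

### 3.1 Steering the separators

**Defn:** Fix $\ell\ge1$. A *comb* with $s$ columns has a *core* $Q(5,s)$. From each core vertex hangs a path of $\ell+2$ new vertices, called its *rail*. For each part of the core and each $i\le\ell+2$, a *knot of class $i$* is adjacent to the $i$-th vertices of the five rails of that part. A part with its rails and knots is a *column*. We write $Y_i$ for the set of the $s$ knots of class $i$.

**Lemma 3.1** *Let $F$ be a connected graph containing a comb, and let $F_i$ be the component of $F-(Y_1\cup\dots\cup Y_{i-1})$ that contains the core. Suppose that each of $F_1,\dots,F_{\ell+1}$ can be partitioned into connected cells of at most $b$ vertices, each containing a core vertex. Then one can attach at each knot a cycle with $O(2^\ell b^2)$ new vertices, so that exact nested dissection must choose $Y_1,\dots,Y_\ell$ in turn for the piece containing the core.*

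**Proof:** Put $\beta=5b^2$ and $M_i=12\beta\,2^{\ell-i}$ for $i\le\ell$. Note that $|F|\le5sb\le\beta s$.

For $i\le\ell$, divide $sM_i-|F_i\setminus F_{i+1}|$ new vertices as evenly as possible among the cycles at $Y_i$. Each receives between $M_i-\beta$ and $M_i$. Divide $sM_\ell-|F_{\ell+1}|$ new vertices in the same way among the $2s$ cycles at $Y_{\ell+1}\cup Y_{\ell+2}$. Each receives at most $M_\ell/2$.

Let $P_i$ be $F_i$ together with the cycles of class at least $i$. For $i\le\ell$ we have $|P_i|=2sM_i$ and $|P_{i+1}|=sM_i$. Since $P_{i+1}$ is a component of $P_i-Y_i$, the set $Y_i$ is a balanced separator of $P_i$. It suffices to show that no other set $X\subseteq P_i$ with $|X|\le s$ is one.

Put $X'=X\setminus Y_i$. Let $\Gamma$ be the component of $P_i-X$ containing the giant of the core. We call a vertex of $P_i$ *lost* if it is outside $\Gamma$, and we count the lost vertices.

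*Vertices of $F_{i+1}$.* At most $\beta|X'|$ of these are lost. If $|X'|>s/b$, this follows from $|F|\le5sb$. Otherwise, delete from the core all vertices in cells of $F_{i+1}$ that meet $X'$. There are at most $b|X'|\le s$ of them. The resulting giant omits at most $2b|X'|$ core vertices. It lies in $\Gamma$, because both giants contain more than half of the core. Every cell that meets it lies in $\Gamma$, and at most $2b|X'|$ cells do not meet it.

*New vertices.* Call a column *dead* if each of its five rails either meets $X$ or hangs from a core vertex outside the giant. If $X$ has $x$ vertices in the core and rails, then at most $2x/5$ columns are dead. The cycles of one column have at most $2M_i$ new vertices in $P_i$. We charge the losses in dead columns to these $x$ vertices, at most $\frac45M_i$ to each.

In any other column, every knot outside $X$ is in $\Gamma$. A knot in $X$ is charged for the new vertices of its cycle, which number at most $M_i/2$ unless the knot is in $Y_i$. A cycle whose knot is not in $X$ loses nothing if $X$ misses it, one vertex if $X$ meets it once, and at most $M_i$ vertices in any case. That is at most $M_i/2$ for each vertex of $X$ on the cycle.

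The set $F_i\setminus F_{i+1}$ and the new vertices of class $i$ together number exactly $sM_i$. Even if all of $F_i\setminus F_{i+1}$ is lost, the total loss is therefore at most
$$sM_i-(M_i-\beta)\,|Y_i\setminus X|+\big(\tfrac45M_i+\beta\big)|X'| .$$
This is less than $sM_i$, because $|Y_i\setminus X|\ge\max(1,|X'|)$ and $M_i>10\beta$. So $\Gamma$ contains more than half of $P_i$. □

### 3.2 The proof of Theorem 1.2

For large $k$ we build a graph of maximum degree at most $k+7$, which suffices. Take any integer $\ell\ge\log_2k$, and put
$$\tau=\lfloor k^{p/(p+1)}\rfloor,\qquad s=k\nu,\qquad s'=\tau\nu,$$
where $\nu$ is a multiple of $100$ to be chosen later.

*The inner graph.* Take a comb with $s'$ columns, grouped into $\nu$ blocks of $\tau$ consecutive columns. In each block choose one core vertex, the *port*, and hang from it a path of $k\ell$ vertices, the *feeder*.

Assign each rail and feeder to the core vertex it hangs from, and each knot to an adjacent rail. This gives cells of size $O(k\ell)$ as required by Lemma 3.1. Let $I$ be the graph produced by that lemma.

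*The outer graph.* Take a comb with $s$ columns, grouped into $\nu$ blocks of $k$ consecutive columns, and take $k$ copies of $I$. The $j$-th outer block has $k\ell$ knots of class at most $\ell$. In every copy of $I$, join these knots by a perfect matching to the $j$-th feeder.

Merge the $j$-th blocks of the outer comb and of all the copies, including their cycles, into one block. Each merged block has $2^{O(\ell)}$ vertices. It stays connected when outer knots of class less than $\ell$ are removed. When those of class $\ell$ are removed too, the copies of $I$ split off, and the outer portion of each block is still connected. So Lemma 3.1 applies again, with blocks as cells. Let $G$ be the resulting graph.

Outer knots have degree at most $k+7$, and all other degrees are bounded by an absolute constant. With the new cycles included, each block has at most $B=2^{O(\ell)}$ vertices, where $B$ does not depend on $\nu$. Set $\nu=100B^3$. Then $\log n=O(\ell)$.

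*The dissection.* Exact nested dissection first removes the $\ell s$ outer knots of class at most $\ell$. Each copy of $I$ then becomes a piece, and its own $\ell s'$ knots of class at most $\ell$ are removed in turn. For each such inner knot $v$, the set $C_v$ contains the rails, core and feeders of its copy. So $N(C_v)$ contains all $\ell s$ of those outer knots. The height is thus at least $\ell s$, and
$$\mathrm{cost}_p\ge k\ell s'(\ell s)^p=\tau\,\ell^{p+1}s^{p+1}.$$

*A better ordering.* We eliminate in three phases.

1. Eliminate all vertices outside the cores. Only core edges join different blocks, so each of these vertices has $|C_v|\le B$ and $d_v\le B$.
2. Eliminate the inner core vertices other than the ports. Each has $N(C_v)$ inside its own core, so $d_v\le5s'$.
3. Eliminate the $s$ ports and the $5s$ outer core vertices.

The height is at most $B+5s'+6s=O(s)$, and the cost is at most
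$$\nu B^{p+1}+k(5s')^{p+1}+(6s)^{p+1}=O(s^{p+1}).$$
The theorem follows. □

## 4 Orderings of minimum height

### 4.1 Bounds on the heights of subtrees

**Defn:** For a connected set $C$, let $h(C)$ be the minimum height of an elimination tree of $G[C]$. This quantity does not increase on passing to a subgraph. In a given elimination tree, put $\eta(v)=h(C_v)$.

The tree is *recursively optimal* if the subtree at each $v$ has height $\eta(v)$. Such a tree is obtained by choosing an optimal root in every component. It has height $h$, and $\eta$ strictly decreases from parent to child. More generally, a tree is *steep* if no value of $\eta$ occurs more than three times on a root-to-leaf path.

**Fact 4.1 ([6])** *A chordal graph with nonnegative vertex weights has a clique whose removal leaves components of at most half the total weight each.*

From now on, fix $p$ and an ordering that attains $\mathrm{OPT}_p$. Let $H$ be its filled graph, and let $C^*_v$ and $d^*_v$ refer to this ordering.

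**Lemma 4.1** *In a steep tree, $\sum_v\eta(v)^p=O(\mathrm{OPT}_p)$.*

**Proof:** Put $b_x=d^*_x+1$. Only the last vertex has $d^*_x=0$, so $\sum_xb_x^p\le5\,\mathrm{OPT}_p$. Fix $j\ge1$, and give each vertex $x$ the weight $\min(b_x,j)^3$.

We claim that a connected set $C$ with $h(C)\ge j$ has weight at least $(j/9)^4$. Suppose its weight $W$ is smaller. In a clique of $H$, the $i$-th vertex from the end has $b_x\ge i$. So a clique with $a\le j$ vertices weighs at least $1^3+\dots+a^3\ge a^4/4$. It follows that $H[C]$ has no clique of size $j$, and that a clique of $H[C]$ of weight at most $W'$ has at most $(4W')^{1/4}$ vertices. Applying Fact 4.1 recursively to $H[C]$ gives
$$h(C)\le\sum_{i\ge0}(4W/2^i)^{1/4}\le9W^{1/4}<j,$$
a contradiction.

The vertices with $\eta(v)=j$ split into at most three antichains of the tree. Within an antichain the sets $C_v$ are disjoint. Hence there are at most $3(9/j)^4\sum_x\min(b_x,j)^3$ such vertices. Multiplying by $j^p$ and summing over $j$,
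$$\sum_v\eta(v)^p\le3\cdot9^4\sum_x\Big(\sum_{j\le b_x}j^{p-1}+b_x^3\sum_{j>b_x}j^{p-4}\Big)=O\Big(\sum_xb_x^p\Big).\qquad\square$$

**Lemma 4.2** *In a steep tree, let $A(v)$ be a set of ancestors of $v$, for each $v$. If every vertex $u$ belongs to at most $\gamma\,\eta(u)$ of these sets, then $\sum_v|A(v)|^p=O(\gamma\,\mathrm{OPT}_p)$.*

**Proof:** By steepness, the $i$-th smallest value of $\eta$ on $A(v)$ is at least $i/3$. So $|A(v)|^p\le6\sum_{u\in A(v)}\eta(u)^{p-1}$ for both values of $p$. The sum over $v$ is at most $6\gamma\sum_u\eta(u)^p$, and Lemma 4.1 applies. □

### 4.2 Contact graphs

**Defn:** Take a vertex set $U$ and a family of disjoint connected sets that avoid $U$. Their *contact graph* is the bipartite graph that joins $u\in U$ to a set $D$ of the family when $u\in N(D)$. It is a minor of $G$, and its induced subgraphs are again contact graphs. Let $\sigma$ be the least positive integer such that every nonempty contact graph has a node of degree at most $\sigma$.

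**Lemma 4.3** *If $G$ has $m$ edges and maximum degree $k$, then $\sigma\le\min(k,h,\sqrt m)$. If $G$ contains no subdivision of $K_t$, then $\sigma\le20t^2$.*

**Proof:** A node in $U$ has degree at most $k$. A minor of $G$ has treewidth less than $h$, and so has a node of degree less than $h$. A bipartite graph of minimum degree $\delta$ has at least $\delta^2$ edges. This proves the first statement.

For the second we use two known results. Average degree at least $4a$ forces an $a$-connected subgraph [9]. In a $10a$-connected graph, any $a$ disjoint pairs of nodes can be joined by disjoint paths [13].

A contact graph of minimum degree at least $20t^2$ thus has a $5t^2$-connected subgraph. In it, choose $t$ nodes of $U$, and choose $t-1$ neighbors for each of them, all distinct. After the $t$ nodes are deleted, the subgraph is still $10\binom t2$-connected. So the chosen neighbors can be linked in pairs to form a subdivision of $K_t$ whose branch nodes are all in $U$. Replacing each set $D$ on a path by a path inside $D$ gives a subdivision in $G$. □

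To *peel* a contact graph, repeatedly delete a node of minimum degree and assign to it the edges deleted with it. Each node $D$ receives some number $e_D\le\sigma$ of edges.

**Lemma 4.4** *When a contact graph is peeled, $\sum_De_D^{\,p}\le16\,\mathrm{OPT}_p$.*

**Proof:** Regard the nodes in $U$ as singleton sets. Let $w(D)$ be the last vertex of $D$ in the optimal ordering. Direct an edge from $D$ to $D'$ if $w(D)$ precedes $w(D')$.

In that case $D\subseteq C^*_{w(D)}$, while the connected set $D\cup D'$ leaves $C^*_{w(D)}$. So $D'$ meets $N(C^*_{w(D)})$. The out-degrees therefore satisfy $o_D\le d^*_{w(D)}$, and $\sum o_D^p\le\mathrm{OPT}_p$. Since $\sum e_D=\sum o_D$, this settles $p=1$.

For $p=2$, let $c_D$ be the largest minimum degree of a subgraph containing $D$. Then $e_D\le c_D$. The set $V_a=\{D:c_D\ge a\}$ induces a subgraph of minimum degree at least $a$, so $a|V_a|/2\le\sum_{D\in V_a}o_D$. Summing over $a\ge1$ gives $\sum c_D^2/4\le\sum o_Dc_D$. By the Cauchy–Schwarz inequality, $\sum c_D^2\le16\sum o_D^2$. □

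### 4.3 Bounds on edges and multiplications

Theorem 1.3 follows from Lemma 4.3 and the next result, whose tree does not depend on $p$.

**Theorem 4.1** *Every recursively optimal tree has $\mathrm{cost}_p=O(\sigma^{p/(p+1)})\cdot\mathrm{OPT}_p$.*

**Proof:** Put $L=\sigma^{1/(p+1)}$, so that $\sigma/L=L^p$. Call $u\in N(C_v)$ *far from $v$* if $\eta(u)>L\eta(v)$. The ancestors of $v$ have distinct values of $\eta$, so at most $L\eta(v)$ members of $N(C_v)$ are not far.

For each $j$, the sets $C_v$ with $\eta(v)=j$ are disjoint and avoid $\{u:\eta(u)>Lj\}$. The edges of the resulting contact graph are exactly the far pairs with $\eta(v)=j$. Peel this graph. Let $e_v$ be the number of edges assigned to $C_v$, and let $A(v)$ be the set of far vertices $u$ whose edge to $C_v$ was assigned to $u$. Then
$$d_v\le L\eta(v)+|A(v)|+e_v .$$
We show that for each of the three terms, the sum of the $p$-th powers is $O(L^p\,\mathrm{OPT}_p)$.

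For the first term this is Lemma 4.1.

For the second, a vertex $u$ is a node of the $j$-th contact graph only if $j<\eta(u)/L$, and it receives at most $\sigma$ edges there. Lemma 4.2 applies with $\gamma=\sigma/L$.

For the third, if $\eta(v)\ge\sigma/L$, then $e_v\le\sigma\le L\eta(v)$ and Lemma 4.1 applies again. Fewer than $\sigma/L$ values of $j$ remain, and by Lemma 4.4 each contributes at most $16\,\mathrm{OPT}_p$. □

### 4.4 The proof of Corollary 1.1

The upper bounds in terms of $k$, $t$ and $m$ follow from Theorem 4.1 and Lemma 4.3, as does a bound of $O(\sqrt h)$. A recursively optimal tree takes all the values $\eta=1,\dots,h$, so Lemma 4.1 gives $\mathrm{OPT}_1=\Omega(h^2)$. The same tree has $\mathrm{cost}_1\le nh$. The price is therefore $O(\min(\sqrt h,n/h))=O(n^{1/3})$.

For the lower bounds, take $G(g,q,s)$ with $q=\lfloor\sqrt g\rfloor$ and $s=100$. By Section 2 its price is $\Omega(\sqrt g)$. It has maximum degree $O(g)$, $O(g^2)$ edges and $O(g^{3/2})$ vertices.

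It remains to show that a subdivision of $K_t$ in this graph has $t=O(\sqrt g)$. If a branch vertex lies in an expander, then its degree gives $t-1\le qs$. Otherwise, there are at least $t/(2s)$ branch vertices that either all lie in $U$ or lie in distinct sets $Z_i$. The path joining any two of them has an interior vertex in $U\cup\bigcup_iZ_i$. This set has $O(g)$ vertices, so $t^2=O(g)$. □

## 5 Orderings of nearly minimum height

In this section we prove Theorem 1.4.

### 5.1 The ordering

Put $L=\varepsilon^{-1/(p+1)}$ and $\lambda=\lceil2L^p\rceil$. Let $T^\circ$ be a recursively optimal elimination tree of the filled graph $H$, and let $\theta(x)$ be the height of its subtree at $x$. The optimal ordering creates no fill in $H$, so Lemma 4.1, applied to $H$, gives
$$\sum_x\theta(x)^p=O(\mathrm{OPT}_p). \tag{5}$$

For a connected set $C$ of $G$, let $w(C)$ be its last vertex in the optimal ordering. Let $x(C)$ be the vertex of $C$ that is an ancestor in $T^\circ$ of all the others.

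We build an elimination tree of $G$ from the root down. In the current component $C$, a *regular step* chooses the root of a minimum-height tree of $C$, a *$w$-step* chooses $w(C)$, and an *$x$-step* chooses $x(C)$. While $h(C)>h/L$ we take regular steps, and call the chosen vertices *high*. All other vertices are *low*. Along every root-to-leaf path, the low vertices follow a repeating pattern: $\lambda$ regular steps, one $w$-step, and one $x$-step.

### 5.2 Bounds on height and cost

A regular step strictly decreases $\eta$, and no step increases it. So the tree is steep. A path contains at most $h$ regular steps, of which at most $h/L$ are low. The height is therefore at most
$$h+\frac{2h}{L\lambda}\le(1+\varepsilon)h .$$

A high vertex has $d_v\le2h\le2L\eta(v)$. By Lemma 4.1, the high vertices contribute $O(L^p\,\mathrm{OPT}_p)$ to the cost. For the low vertices we need one observation.

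**Lemma 5.1** *Each vertex $y$ equals $w(C_v)$ for at most $\lambda+2$ low vertices $v$. The same holds for $x(C_v)$.*

**Proof:** All such $v$ lie on the path from the root to $y$. Once $w(C_v)=y$, this remains true down the path until $y$ is chosen. Any $\lambda+2$ consecutive low steps include a $w$-step, which would choose $y$. The argument for $x$ is identical. □

For a low vertex $v$, divide the vertices $u\in N(C_v)$ into three groups.

*Those later than $w(C_v)$ in the optimal ordering.* Since $C_v\subseteq C^*_{w(C_v)}$, these lie in $N(C^*_{w(C_v)})$. There are at most $d^*_{w(C_v)}$ of them. By Lemma 5.1, the $p$-th powers of these numbers sum to $O(\lambda\,\mathrm{OPT}_p)$.

*Others with $\eta(u)\le\theta(x(C_v))$.* By steepness there are at most $3\theta(x(C_v))$ of these. By Lemma 5.1 and (5), the $p$-th powers again sum to $O(\lambda\,\mathrm{OPT}_p)$.

*The rest.* Call this set $A(v)$, and put $A(v)=\emptyset$ for high $v$. Fix a vertex $u$. The set $N(C^*_u)$ is a clique of $H$, so it lies on one root-to-leaf path $R_u$ of $T^\circ$.

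Suppose $u\in A(v)$. Then $C_v\cup\{u\}$ is connected and contains a vertex later than $u$, so $C_v$ meets $N(C^*_u)$. Hence $x(C_v)$ lies on $R_u$. Moreover $\theta(x(C_v))<\eta(u)$. The values of $\theta$ on $R_u$ are distinct, so there are fewer than $\eta(u)$ candidates for $x(C_v)$. By Lemma 5.1, $u$ belongs to at most $(\lambda+2)\eta(u)$ of the sets $A(v)$. Lemma 4.2 now gives $\sum_v|A(v)|^p=O(\lambda\,\mathrm{OPT}_p)$.

In total,
$$\mathrm{cost}_p=O(L^p+\lambda)\cdot\mathrm{OPT}_p=O(\varepsilon^{-p/(p+1)})\cdot\mathrm{OPT}_p .\qquad\square$$

## 6 Final remarks

Finding a minimum-height ordering is NP-hard [11], so an efficient version of Theorem 1.3 for general graphs is not to be expected. Theorem 4.1 does show that its bound requires no separate attention to fill: it is enough to minimize the height of every subtree.

For graphs with no subdivision of $K_t$ we have determined the price of minimum height in edges, but not in multiplications. The graphs of Section 4.4 give $\Omega(t)$, by (2) and Lemma 2.2, while Theorem 1.3 gives $O(t^{4/3})$. We leave this gap open.
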